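# Goodness-of-Fit Testing from a Neighborhood Graph: A Sharp Transition at the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test for a Sobolev regression function when the design is seen only through its neighborhood graph. The design lies in $[0,1]^d$, $d\ge2$, with density bounded above and below. The noise is standard Gaussian, the smoothness is an integer $s>d/4$, and the graph radius $r$ keeps $nr^d$ constant. If the graph is supercritical at the lowest allowed density, the spectral test on its largest component attains the squared separation $n^{-4s/(4s+d)}$, which is optimal even when the design is observed. If it is subcritical there, the minimax rate is $n^{-1/2}$, the same as with no covariates. For a uniform subcritical design we find the exact constant: the graph multiplies the sample size by the mean cluster size. The critical point itself is not treated.

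---

Let $x_1,\dots,x_n$ be independent draws from a density $p$ on $\mathcal X=[0,1]^d$, $d\ge 2$, and let

$$y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i\overset{i.i.d.}{\sim}\mathcal N(0,1).$$

The graph $G_{n,r}$ joins $i$ and $j$ when $\|x_i-x_j\|\le r$. Throughout, $\tau=nr^d$ is a fixed constant, so the average degree is bounded. A *graph test* is any test, possibly randomized, that uses only $y$, the graph, and the vectors $x_i-x_j$ along its edges. This covers weighted graphs built from any kernel supported in the unit ball.

Fix an integer $s>d/4$, and let $\mathcal F$ be the unit ball of $H^s(\mathcal X)$. Let $\mathcal P$ consist of all measurable densities with $p_{\min}\le p\le p_{\max}$, where either $0<p_{\min}<1<p_{\max}$ or $p_{\min}=p_{\max}=1$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *critical radius* $\epsilon_n$ is the infimum of those $\epsilon$ for which some graph test of $f=0$ has, for every $p\in\mathcal P$, level $\alpha$ and Type II error at most $\beta$ over $\{f\in\mathcal F:\|f\|_2\ge\epsilon\}$. If the design is observed, no test can improve on $\epsilon^2\asymp n^{-4s/(4s+d)}$ [11].

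Green [6] proposes to reach this rate with the graph spectral test, by bounding the order-$s$ roughness functional $f^TL^sf$. His bound asks for $p\in C^{s-1}$ and $r\ge n^{-1/(2(s-1)+d)}$, so for $s\ge2$ the degrees grow polynomially. We determine how sparse the graph can actually be.

Let $\mathcal H_\mu$ be a Poisson process of intensity $\mu$ on $\mathbb R^d$, with points joined at distance at most $1$, and let $\tau_c\in(0,\infty)$ be its percolation threshold. Write $K_0$ for the component of the origin in $\mathcal H_\mu\cup\{0\}$, and $\chi(\mu)=\mathbb E|K_0|$ for the mean cluster size. We will show that

$$\epsilon_n^2\asymp\begin{cases}n^{-4s/(4s+d)},&\text{if }\tau p_{\min}>\tau_c,\\ n^{-1/2},&\text{if }\tau p_{\min}<\tau_c.\end{cases}\tag{1}$$

The second rate is attained by $\sum_i y_i^2$, which ignores the graph. In terms of worst-case rates, the graph is therefore worth either as much as the coordinates or nothing.

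## 1 Bounding the Critical Radius when the Graph is Supercritical

Let $\mathcal C$ be the largest component of $G_{n,r}$, and let $L$ be its unweighted Laplacian, so that $u^TLu=\sum_{\{i,j\}\text{ an edge of }\mathcal C}(u_i-u_j)^2$. Write $\lambda_1\le\lambda_2\le\cdots$ for its eigenvalues and $v_k$ for orthonormal eigenvectors. The graph spectral test is

$$\phi_{\rm spec}=\mathbf 1\Big\{\sum_{k\le\kappa}\langle v_k,y\rangle^2>\kappa+\sqrt{2\kappa/\alpha}\Big\}.$$

If $|\mathcal C|\le\kappa$, we replace $\kappa$ by $|\mathcal C|$ here and set $\lambda_{\kappa+1}=\infty$.

**Theorem 1.** *Suppose $\tau p_{\min}>\tau_c$, and take $\kappa=\lceil n^{2d/(4s+d)}\rceil$. The test $\phi_{\rm spec}$ has level $\alpha$. There is a constant $A$ such that, for large $n$, its Type II error is at most $\beta$ for all $p\in\mathcal P$ and all $f\in\mathcal F$ with $\|f\|_2^2\ge An^{-4s/(4s+d)}$.*

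No smoothness of $p$ and no boundary conditions on $f$ are needed. A test only has to capture a fixed fraction of the energy of $f$, and the first-order roughness functional controls this for every $s$. Indeed, the Gagliardo–Nirenberg inequalities give, for $f\in\mathcal F$,

$$\|\nabla f\|_2^2\le C\|f\|_2^{2-2/s},\qquad \|f\|_4^4\le C\|f\|_2^{4-d/s}.\tag{2}$$

We will write $\gamma=r^2\|\nabla f\|_2^2/\|f\|_2^2$. Theorem 1 rests on the next two lemmas, which assume $\tau p_{\min}>\tau_c$ and hold for large $n$, uniformly over $p\in\mathcal P$.

**Lemma 1.** *For each $b>0$ there are $c_b,C_b>0$ such that, for each $\kappa\in[C_b,n]$, we have $\lambda_{\kappa+1}\ge c_b(\kappa/n)^{2/d}$ with probability at least $1-b$.*

**Lemma 2.** *For each $b>0$ there are $c_b,C_b>0$ such that, for each nonzero $f\in H^1(\mathcal X)$, with probability at least $1-b$,*

$$f^TLf\le C_b\,\gamma\, n\|f\|_2^2\quad\text{and}\quad\sum_{i\in\mathcal C}f(x_i)^2\ge(c_b-C_b\gamma)\,n\|f\|_2^2 .$$

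## 2 Bounding the Critical Radius when the Graph is Subcritical

### 2.1 Bounds for all graph tests

Write $\mathbb P_f$ for the law of the data available to a graph test.

**Theorem 2.** *Suppose $p$ equals a constant $p_0>0$ on a cube $Q_0\subseteq\mathcal X$, and $\tau p_0<\tau_c$. Let $f_0$ be smooth and compactly supported in the interior of $Q_0$, with $\int f_0=0$ and $\|f_0\|_2=1$. For $\delta>0$ put $f_n=\sqrt\delta\,n^{-1/4}f_0$. Then*

$$\limsup_{n\to\infty}\ \mathrm{KL}(\mathbb P_{f_n}\,\|\,\mathbb P_0)\le\frac{\delta^2\,p_0\,\chi(\tau p_0)}{4|Q_0|}.$$

This is a bound against a single smooth alternative, so it holds even if $p$ and $f_n$ are known. For the uniform design it is exact. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Suppose $p\equiv1$ and $\tau<\tau_c$. For every $\delta>0$,*

$$\lim_{n\to\infty}\ \sup_\phi\ \inf_{f\in\mathcal F,\ \|f\|_2^2\ge\delta/\sqrt n}\mathbb E_f\phi=\Phi\Big(\delta\sqrt{\chi(\tau)/2}-z_\alpha\Big),$$

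*where the supremum is over graph tests of level $\alpha$. The limit is attained by rejecting for large values of*

$$T=\frac{\sum_K\big[(\sum_{i\in K}y_i)^2-|K|\big]}{\sqrt{2\sum_K|K|^2}},$$

*where $K$ ranges over the components of $G_{n,r}$.*

Thus for a uniform subcritical design, $\epsilon_n^2\sim(z_\alpha+z_\beta)\sqrt{2/(n\chi(\tau))}$.

**Corollary 1.** *The rates (1) hold.*

Theorem 2 would be easy if the components were placed independently. They are not, because distinct components must stay at distance more than $r$ from each other. Their shapes are observed, and near $\tau_c$ they are large, so a test might try to fit them together like pieces of a puzzle. We must show that this does not help.

### 2.2 Decoupling a component from its position

From now on we divide all lengths by $r$. The design then lies in $D=[0,S]^d$ with $S=1/r$, and edges have length at most $1$. We write $F(x)=f(rx)$ and $F_0(x)=f_0(rx)$. Diameters and $|\cdot|$ distances are in the sup norm, and $\tilde O$ hides powers of $\log n$.

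In the setting of Theorem 2, let $\omega$ be the rescaled Poisson sample with mean size $n'=n+n^{2/3}$. On the rescaled $Q_0$ its intensity is $\mu=\tau p_0n'/n$, which stays below a fixed subcritical value for large $n$. Each point $v$ carries a response $\mathcal N(aF_0(v),1)$, where $|a|\le\sqrt\delta\,n^{-1/4}$. Write $[\omega]$ for the multiset of components of $\omega$, each taken up to translation and with its responses.

Fix a closed cube $Q_1$ in the interior of $Q_0$ whose interior contains the support of $f_0$. Let $V=Q_1/r$ and $\langle h\rangle=|V|^{-1}\int_Vh(x)\,dx$.

Let $B(K)$ be the union of the Euclidean unit balls centered at the points of $K$. Call $K$ *small* if $|K|\le c_0\log n$, and *large* otherwise. We choose $c_0>0$ so that $e^{\mu|B(K)|}\le n^{1/20}$ for all small $K$.

For $x\in V$ we compare two measures on multisets of components with one distinguished vertex, the root.

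- $\mathsf P_x$ is the law of $[\omega\cup\{x\}]$, rooted at $x$.
- $\tilde{\mathsf P}_x$ is the law of $K_0$, rooted at $0$ and with responses $\mathcal N(aF_0(x+v),1)$ for $v\in K_0$, added to an *independent* copy of $[\omega]$. We restrict this law to the event that $K_0$ is small.

For finite measures let $H(\mathsf A,\mathsf B)=\|\sqrt{d\mathsf A}-\sqrt{d\mathsf B}\|_2$ be the Hellinger distance. The next lemma is the main step.

**Lemma 3.** *There is a finite measure $\Gamma$, depending on $n$ and $a$, such that for each fixed $b$, uniformly over $a$ and measurable $\psi:V\to[0,b]$,*

$$H\big(\langle\psi\mathsf P\rangle,\ \langle\psi\tilde{\mathsf P}\rangle+\langle\psi\rangle\Gamma\big)=o(n^{-1/4}).$$

The measure $\Gamma$ does not depend on $\psi$. So, to this accuracy, only the responses on the root's own component say anything about where the root is.

## 3 Proofs

We use two results from continuum percolation; see [13, Chapter 10] and [14].

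**(P1)** If $\mu<\tau_c$, then $\mathbb P(|K_0|\ge k)\le Ce^{-ck}$.

**(P2)** If $\mu>\tau_c$, then with probability at least $1-Ce^{-c\sqrt k}$ the graph on $\mathcal H_\mu\cap[0,k]^d$ has exactly one component of diameter at least $\sqrt k/2$, and this component has diameter at least $k/2$.

Since $D$ is convex, integrating $\nabla F$ along segments gives

$$\iint_{D\times D}\mathbf 1\{|x-x'|\le k\}\,(F(x)-F(x'))^2\,dx\,dx'\le Ck^{d+2}\gamma\, n\|f\|_2^2.\tag{3}$$

### 3.1 Proof of Theorem 1

Given the design, the statistic is chi-squared with noncentrality $\nu=\sum_{k\le\kappa}\langle v_k,f\rangle^2$. Chebyshev's inequality gives the level. It also gives conditional Type II error at most $\beta/2$ once $\nu\ge C\sqrt\kappa$. Moreover,

$$\nu\ge\sum_{i\in\mathcal C}f(x_i)^2-\frac{f^TLf}{\lambda_{\kappa+1}}.\tag{4}$$

By (2) and the assumed separation, $\gamma\le CA^{-1/s}(\kappa/n)^{2/d}$. Apply Lemmas 1 and 2 with $b=\beta/4$. With probability at least $1-\beta/2$,

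$$\nu\ge(c-CA^{-1/s})\,n\|f\|_2^2,$$

where $c$ and $C$ do not depend on $A$. Since $n\|f\|_2^2\ge A\sqrt\kappa/2$, a large $A$ proves the claim. ∎

**Connected graphs.** The same argument applies in the setting of [7], which allows a Lipschitz domain and a weighted graph, and assumes a Lipschitz density bounded above and below. For $C(\log n/n)^{1/d}\le r\le\kappa^{-1/d}$, Lemmas 1 and 2 of [7] give $f^TLf\le Cn^2r^{d+2}\|\nabla f\|_2^2$ and $\lambda_{\kappa+1}\ge cnr^{d+2}\kappa^{2/d}$, with probability as close to one as desired. By Chebyshev's inequality and the second bound in (2),

$$\sum_{i\le n} f(x_i)^2\ge \tfrac12p_{\min}\,n\|f\|_2^2\quad\text{with probability }1-o(1),\tag{5}$$

uniformly over $f\in\mathcal F$ with $\|f\|_2^2\ge n^{-4s/(4s+d)}$. So (4) shows that the spectral test is rate optimal in that setting too, for every integer $s>d/4$.

### 3.2 Proof of Lemmas 1 and 2

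**Local connections.** Call a cube $R\subseteq D$ of side $k$ *good* if the graph induced on $R$ has exactly one component of diameter at least $k/8$, and this *main component* has diameter at least $k/2$. By Lemma 4, this fails with probability at most $Ce^{-c\sqrt k}$. If two good cubes are nested and their sides differ by a factor of two, their main components are nested.

Let $Z=\mathbb Z^d\cap D$. For $z\in Z$ and sides $k=2^{-j}S\ge16$, let $R_k(z)$ be the cube of side $k$ in $D$ whose center is nearest to $z$. These cubes are nested, and $R_k(z)$ contains every point of $D$ within $k/2$ of $z$. Let $\rho(z)$ be the least such $k$ for which $R_{k'}(z)$ is good for all $k'\ge k$, with $\rho(z)=S$ if there is none. Let $E_z$ be the set of edges with both ends within $8\rho(z)$ of $z$. Then

$$\mathbb P(\rho(z)>t)\le Ce^{-c\sqrt t},$$

so all moments of $\rho(z)$ and $|E_z|$ are bounded uniformly in $z$ and $n$.

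We work on the event that $D$ is good, which has probability $1-o(1)$. Let $\mathcal C'$ be its main component. If $k\ge\rho(z)$, the main component of $R_k(z)$ lies in $\mathcal C'$. It also contains every vertex of $\mathcal C'$ within $k/4$ of $z$, because a path from such a vertex travels at least $k/8$ before leaving $R_k(z)$.

Choose a vertex $\pi(z)$ in the main component of $R_{\rho(z)}(z)$. Taking $k=\min(8\rho(z),S)$ above, and exchanging $z,z'$ if necessary, we obtain:

- each $x\in\mathcal C'$ is joined to $\pi(\lfloor x\rfloor)$ by a path in $E_{\lfloor x\rfloor}$;
- if $|z-z'|\le1$, then $\pi(z)$ and $\pi(z')$ are joined by a path in $E_z$ or in $E_{z'}$.

Any other component containing a vertex $x$ lies inside $R_{\rho(z)}(z)$, where $z=\lfloor x\rfloor$, and so has at most $1+|E_z|$ vertices. With probability $1-o(1)$ this is less than $S/2\le|\mathcal C'|$ for all $z$. Hence we may take $\mathcal C=\mathcal C'$.

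**Counting eigenvalues.** Let $1\le\ell\le S$, and let $N$ be the number of eigenvalues of the Laplacian of $\mathcal C'$ that are at most $\ell^{-2}$. Partition $Z$ into at most $Cn\ell^{-d}$ boxes whose sides have between $\lfloor\ell\rfloor$ and $2\lfloor\ell\rfloor$ points.

Take $x\in\mathcal C'$, with $z=\lfloor x\rfloor$ in the box $Q$. Choose $w\in Q$ uniformly, and go from $z$ to $w$ along the segment, rounded to the lattice. This path visits $v$ only if $w$ lies in a cone of aperture $C/|v-z|$. So it visits $v$ with probability at most $C\Theta(v-z)$, where

$$\Theta(v)=(1+|v|)^{1-d}\,\mathbf 1\{|v|\le2\ell\}.$$

Concatenate the corresponding simple paths in $\mathcal C'$ and average over $w$. This gives a matrix $\mathbf B$, indexed by vertices and edges, such that for all $u$,

$$u(x)-\frac1{|Q|}\sum_{w\in Q}u(\pi(w))=(\mathbf B\nabla u)(x),\qquad|\mathbf B(x,e)|\le C\sum_{v\in Z}\Theta(v-z)\mathbf 1\{e\in E_v\}.$$

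Here $\nabla u$ is the vector of edge differences. If $u$ is in the span of the first $N$ eigenvectors and all its box averages vanish, then $\|\mathbf B\nabla u\|=\|u\|\ge\ell\|\nabla u\|$. So $\mathbf B$ has at least $N-Cn\ell^{-d}$ singular values of size at least $\ell$, and

$$N\le Cn\ell^{-d}+\ell^{-2d}\operatorname{tr}(\mathbf B\mathbf B^T)^d.$$

Put $W_v=(1+|E_v|)\rho(v)^{d+1}$ and $\Psi(v)=(1+|v|)^{-d-1}$. If $E_v$ meets $E_{v'}$, then $|v-v'|\le8\rho(v)+8\rho(v')$. Hence

$$|E_v\cap E_{v'}|\le CW_vW_{v'}\Psi(v-v').$$

Also, at most $W_z$ vertices of $\mathcal C'$ have integer part $z$. Each term in the expansion of the trace thus contains $3d$ factors $W$, whose product has bounded expectation by Hölder's inequality. Young's inequality with $q=2d/(2d-1)$ now gives

$$\mathbb E\big[\operatorname{tr}(\mathbf B\mathbf B^T)^d;\,D\text{ good}\big]\le Cn\,(\Theta*\Psi*\Theta)^{*d}(0)\le Cn\|\Psi\|_1^d\|\Theta\|_q^{2d}\le Cn\ell^d,$$

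since $\|\Theta\|_q\le C\ell^{1/2}$. Therefore $\mathbb E[N;D\text{ good}]\le Cn\ell^{-d}$. Take $\ell$ to be a large multiple of $(n/\kappa)^{1/d}$. Markov's inequality proves Lemma 1.

**The signal on the largest component.** The first bound of Lemma 2 follows from (3) and Markov's inequality.

For the second, choose a constant $k$ so large that, with probability at least $1-b/4$, the set $\{x:\rho(\lfloor x\rfloor)\le k\}$ carries half of $\int_DF^2$. This is possible by Markov's inequality and the tail bound on $\rho$. Every point of this set is within $k+1$ of a vertex of $\mathcal C'$. Summing over rescaled sample points $v$,

$$\frac12\int_DF^2\le Ck^d\sum_{v\in\mathcal C'}F(v)^2+2\sum_v\int_{x\in D,\ |x-v|\le k+1}(F(x)-F(v))^2\,dx.$$

The left side is $n\|f\|_2^2/(2\tau)$. By (3), the last term has expectation at most $C_k\gamma n\|f\|_2^2$. One more use of Markov's inequality proves Lemma 2. ∎

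### 3.3 Proof of Theorem 2

**Reduction to one vertex.** If $\omega$ has at least $n$ points, the original data can be simulated from $[\omega]$ by keeping $n$ vertices at random. The number of points is observed and has the same law under both hypotheses. So the divergence in Theorem 2 is at most $1+o(1)$ times the divergence $\mathrm{KL}'$ between the two laws of $[\omega]$.

For a bounded random vector $\theta$ and independent standard Gaussian noise $\varepsilon$, the I-MMSE identity [10] gives

$$\mathrm{KL}(\theta+\varepsilon\,\|\,\varepsilon)=\frac12\int_0^1\mathbb E\big\|\mathbb E[\theta\mid\sqrt t\,\theta+\varepsilon]\big\|^2\,dt.$$

Label the vertices at random, and apply this conditionally on the graph and its edge vectors. We obtain

$$\mathrm{KL}'=\frac{\delta}{2\sqrt n}\int_0^1\mathbb E\sum_i\hat F_i^{\,2}\,dt.\tag{6}$$

Here $\hat F_i$ is the posterior mean of $F_0$ at vertex $i$ when $a^2=t\delta/\sqrt n$. It is a function $\hat F$ of the multiset rooted at $i$. By the Mecke formula,

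$$\mathbb E\sum_i\hat F_i^{\,2}=\mu|V|\int\hat F\,d\langle F_0\mathsf P\rangle\quad\text{and}\quad\mathbb E\sum_i\hat F_i^{\,2}\ge\mu|V|\int\hat F^2\,d\langle\mathsf P\rangle.$$

Write $J(\mathsf N,\mathsf M)=\|d\mathsf N/d\mathsf M\|_{L^2(\mathsf M)}$. The Cauchy–Schwarz inequality yields

$$\mathbb E\sum_i\hat F_i^{\,2}\le\mu|V|\,J\big(\langle F_0\mathsf P\rangle,\langle\mathsf P\rangle\big)^2.\tag{7}$$

**Applying Lemma 3.** The function $(u,v,w)\mapsto(u^2-v^2)/w$ is Lipschitz on the convex cone $0\le u,v\le\|f_0\|_\infty^{1/2}w$. Apply it to the square-root densities of the measures in Lemma 3, with $\psi=F_0^+$, $F_0^-$ and $1$. Since $\langle F_0^+\rangle=\langle F_0^-\rangle$, the measure $\Gamma$ cancels in the numerator. Dropping it from the denominator only increases $J$. Thus

$$J\big(\langle F_0\mathsf P\rangle,\langle\mathsf P\rangle\big)\le J\big(\langle F_0\tilde{\mathsf P}\rangle,\langle\tilde{\mathsf P}\rangle\big)+o(n^{-1/4}).\tag{8}$$

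**The decoupled model.** For a component $K$ with responses $y$, define

$$\Lambda_x=\exp\sum_{v\in K}\Big(ay_vF_0(x+v)-\tfrac12a^2F_0(x+v)^2\Big).\tag{9}$$

The square of the first term on the right of (8) equals

$$\mathbb E\big[\langle F_0\Lambda\rangle^2/\langle\Lambda\rangle;\ K_0\text{ small}\big],$$

where $K=K_0$ and $y$ is pure noise. We have $\langle F_0\rangle=0$, $\langle F_0^2\rangle=1/|Q_1|$ and $|\nabla F_0|\le Cr$. So, uniformly over small $K$, in every fixed $L^q$ norm over $y$,

$$\langle F_0\Lambda\rangle=\frac a{|Q_1|}\sum_{v\in K}y_v+\tilde O(n^{-1/2}+rn^{-1/4}),\qquad\frac1{\langle\Lambda\rangle}=1+\tilde O(n^{-1/4}).$$

The expectation is therefore at most $a^2\chi(\mu)/|Q_1|^2+o(n^{-1/2})$.

Now $\mu|V|=n'p_0|Q_1|$, and $\chi(\mu)\to\chi(\tau p_0)$ by (P1) and dominated convergence. Combining (6), (7) and (8),

$$\limsup_n\mathrm{KL}'\le\frac{\delta^2p_0\,\chi(\tau p_0)}{4|Q_1|}.$$

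Let $Q_1$ increase to $Q_0$. ∎

### 3.4 Proof of Theorem 3 and Corollary 1

**The statistic $T$.** Let $m=\log^2n$, and put $f_K=\sum_{i\in K}f(x_i)$. With probability $1-o(1)$, the sample lies between Poisson samples of mean sizes $n\pm n^{2/3}$. By (P1), all components then have at most $m$ vertices, again with probability $1-o(1)$.

We claim that, uniformly over $f\in\mathcal F$ with $\|f\|_2^2\ge\delta/\sqrt n$,

$$\sum_Kf_K^2=(1+o_P(1))\,n\chi(\tau)\|f\|_2^2.\tag{10}$$

For such $f$, (2) and $4s>d$ show that both $\gamma$ and $\|f\|_4^4/(n\|f\|_2^4)$ are $O(n^{-c})$. Write $K_i$ for the component of $i$. Then

$$\sum_Kf_K^2=\sum_i|K_i|f(x_i)^2-\frac12\sum_K\sum_{i,j\in K}(f(x_i)-f(x_j))^2.$$

The last term is $o_P(n\|f\|_2^2)$, by (3) with $k=m$.

In the first term we may replace $|K_i|$ by $\min(|K_i|,m)$. The sum is increasing in the point set, so it suffices to treat the two Poisson samples. Each weight depends only on points within rescaled distance $m$. Hence the variance is $\tilde O(n\|f\|_4^4)=o(n^2\|f\|_2^4)$.

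By the Mecke formula, the mean is $(1+o(1))n\chi(\tau)\|f\|_2^2$, apart from the boundary layer of width $mr$. That layer is negligible. Indeed, the one-dimensional bound $\sup g^2\le\int g^2+2\int|gg'|$ shows that it carries a fraction $O(m(r+\sqrt\gamma))$ of $\|f\|_2^2$. This proves (10). Taking $f\equiv1$ gives $\sum_K|K|^2=(1+o_P(1))n\chi(\tau)$.

Let $T_0$ be the value of $T$ computed from the noise alone. Given the design, it is asymptotically standard normal by Lyapunov's theorem. The cross term $2\sum_Kf_K\sum_{i\in K}\varepsilon_i$ has conditional variance at most $4m\sum_Kf_K^2$, so it is $o_P(\sum_Kf_K^2)$. Therefore

$$T=T_0+(1+o_P(1))\sqrt{n\chi(\tau)/2}\;\|f\|_2^2.$$

Rejecting above the conditional null quantile of $T$ gives level $\alpha$ and the stated power.

**Optimality.** Put $\Delta=\delta\sqrt{\chi(\tau)/2}$. Take $f_n$ from Theorem 2 with $Q_0=\mathcal X$; it lies in $\mathcal F$ for large $n$. Let $\phi_n\in\{0,1\}$ be graph tests of level $\alpha$.

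Along a subsequence, $(T,\phi_n)$ converges in law under both $f_n$ and $0$. The first marginals of the two limits are $\mathcal N(\Delta,1)$ and $\mathcal N(0,1)$, whose divergence is $\Delta^2/2$. By Theorem 2, data processing and lower semicontinuity, the divergence between the joint limits is at most $\Delta^2/2$.

By the chain rule, the conditional law of the decision given $T$ is then the same in both limits. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\Delta-z_\alpha)$. ∎

**Proof of Corollary 1.** If $\tau p_{\min}>\tau_c$, combine Theorem 1 with the lower bound of [11] for the uniform design.

If $\tau p_{\min}<\tau_c$, choose $p\in\mathcal P$ equal to $p_{\min}$ on some cube. Theorem 2 with small $\delta$ and Pinsker's inequality give $\epsilon_n^2\ge cn^{-1/2}$. By (5), the test based on $\sum_iy_i^2$ gives the matching upper bound. ∎

## 4 Proof of Lemma 3

We use the following standard properties of $H$. It is a metric and decreases under measurable maps. Its square is subadditive over sums and integrals of measures, and is bounded by the total variation norm. Also,

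$$H^2(w\mathsf A,\bar w\mathsf A)\le\int\frac{(w-\bar w)^2}{\bar w}\,d\mathsf A,\qquad H^2\big(\mathcal N(\theta,I),\mathcal N(0,I)\big)\le\frac{\|\theta\|^2}4.\tag{11}$$

By (P1), there is $c_1>0$ with $\mathbb P(K_0\text{ is large})\le Cn^{-c_1}$. We split $\mathsf P_x$ according to whether the root's component is small or large.

### 4.1 The root's component is small

This component is a translate of a copy of $K_0$. Given that it equals $x+K$, the other points have density

$$w_{x,K}(\omega)=e^{\mu|B(K)|}\,\mathbf 1\{\omega\cap B(x+K)=\emptyset\}\tag{12}$$

with respect to the law of $\omega$. This density has mean $1$ and is at most $n^{1/20}$.

Take $K=K_0$, pure noise responses $y$ on $K$, and an independent $\omega$. Relative to this product law, restricted to small $K$, the small part of $\langle\psi\mathsf P\rangle$ is the image of the density $\langle\psi\Lambda w\rangle$, with $\Lambda$ as in (9). The measure $\langle\psi\tilde{\mathsf P}\rangle$ is the image of $\langle\psi\Lambda\rangle$, which is the mean of that density over $\omega$.

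By (11) and Lemma 5, their squared Hellinger distance is at most

$$\tilde O(n^{-9/10})\ \mathbb E\big[\sup_x\Lambda_x;\ K_0\text{ small}\big]=\tilde O(n^{-9/10}).$$

### 4.2 The root's component is large

A large component cannot be moved by the same argument, because there may be no other hole in which it fits. We will move it together with a neighborhood, and absorb the mismatch in a shell of small components.

**Finding a shell.** Let $m=\log^2n$, and let $A_k$ be the cube of radius $k$ centered at $x$. For $j=1,\dots,j_0$, where $j_0=\lceil2/c_1\rceil$, put $k=10jm$ and split $\omega\cup\{x\}$ into three parts:

- $I$, the union of the components that meet $A_k$;
- $M$, the union of the components contained in $A_{k+5m}\setminus A_k$;
- $O$, the rest.

Call shell $j$ *clean* if all components of $M$ are small. Call it *regular* if $I\subseteq A_{k+m}$ and $O\cap A_{k+4m}=\emptyset$. Let $\mathcal E_j$ be the event that the root's component is large, shell $j$ is the first clean shell, and shell $j$ is regular.

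By (P1), a shell is irregular with probability $\tilde O(e^{-cm})$. An unclean shell contains a large connected set, which has probability $\tilde O(n^{-c_1})$. The latter events are independent for different shells. So the events $\mathcal E_j$ cover the large part of $\mathsf P_x$, up to mass $O(1/n)$.

**The law on $\mathcal E_j$.** Fix $j$. The conditions on the root and on the earlier shells depend only on $I$. Let $\nu_j$ be the law of $I-x$, restricted to these conditions and to $I\subseteq A_{k+m}$. It does not depend on $x$, and its mass is at most $Cn^{-c_1}$.

Let $O'$ be the union of the components of $\omega$ that are not contained in $A_{k+5m}$. Let $M'=\omega\setminus O'$, and let $\mathcal R$ be the event $O'\cap A_{k+4m}=\emptyset$.

The event $I\subseteq A_{k+m}$, and the set $I$ on that event, are determined by $\omega\cap A_{k+2m}$. The event $\mathcal R$, and the set $O'$ on that event, are determined by $\omega\setminus A_{k+3m}$. These two parts of $\omega$ are independent. The shell is regular exactly when both events occur, and then $O=O'$.

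Exploring components reveals only their unit neighborhoods. Hence:

- given $(I,O)$, the set $M$ is Poisson on $A_{k+5m}\setminus(A_k\cup B(I\cup O))$;
- given $O'$, the set $M'$ is Poisson on $A_{k+5m}\setminus B(O')$.

Let $q(I,O)$ and $q'(O')$ be the respective conditional probabilities that all components are small. Both are at least $1-\tilde O(n^{-c_1})\ge1/2$.

It follows that $\mathsf P_x$ restricted to $\mathcal E_j$ is the image of

$$\mathbf 1_{\mathcal R}\;q(I,O')\;\nu_j(dI)\,\mathbb P(dO')$$

under $[I]+[M]+[O']$, where $M$ is drawn conditioned to have only small components.

**Exchanging the shell.** We modify this measure in four steps.

1. Replace the responses on $I$ and $M$ by pure noise. By (11) and Cauchy–Schwarz, the cost in $H^2$ is at most
$$Ca^2\,\mathbb E\big[\,|I|+|M|;\ \mathcal E_j\big]=\tilde O(n^{-1/2-c_1/2}).$$
2. Delete $[M]$.
3. Add $[M']$, drawn given $O'$ and conditioned to have only small components, with pure noise responses.
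4. Put the signal on the responses of $M'$. By (11), the cost is $\tilde O(n^{-1/2-c_1})$.

To bound the cost of steps 2 and 3, fix a cube $\Omega$ of side comparable to $S$ in the interior of $(Q_0\setminus Q_1)/r$. The signal vanishes on $\Omega$. Condition on $I$ and $O'\setminus\Omega$. This determines the weight $\mathbf 1_{\mathcal R}q$ and the laws of $M$ and $M'$. The set $O'\cap\Omega=\omega\cap\Omega$ remains an independent Poisson process with pure noise responses. By Lemma 6, each of the two steps costs $\tilde O(n^{-9/10})$.

After step 4, the set $O'\cup M'$ is a weighted copy of $\omega$. More precisely, we have reached the image of

$$w_x(I,\omega)\,\nu_j(dI)\,\mathbb P(d\omega),\qquad w_x=\mathbf 1_{\mathcal R}\,\mathbf 1\{\text{all components of }M'\text{ are small}\}\,\frac{q(I,O')}{q'(O')},$$

under $[I]+[\omega]$, with pure noise on $I$. The position $x$ now enters only through $w_x$.

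**Averaging over the position.** The weight $w_x$ lies in $[0,2]$ and depends on $\omega$ only in $A_{k+5m+1}$. Its mean $\bar w(I)=\mathbb E[\mathbf 1_{\mathcal R}\,q]$ is at least $1/4$ and does not depend on $x$. By (11) and Lemma 5, replacing $\langle\psi w\rangle$ by $\langle\psi\rangle\bar w$ costs $\tilde O(1/n)$.

Define $\Gamma$ as the sum over $j\le j_0$ of the images of $\bar w(I)\,\nu_j(dI)\,\mathbb P(d\omega)$. Including Section 4.1, the total cost in $H^2$ is

$$\tilde O\big(n^{-9/10}+n^{-1/2-c_1/2}\big)=o(n^{-1/2}).\qquad∎$$

## 5 Auxiliary Results

**Lemma 4.** *Suppose $\tau p_{\min}>\tau_c$. Uniformly over $p\in\mathcal P$, a cube $R\subseteq D$ of side $k$ fails to be good with probability at most $Ce^{-c\sqrt k}$.*

*Proof.* We first treat the Poisson sample with mean size $n$. Write it as a union of independent processes $\omega_0\cup\omega_1\cup\omega_2$. Here $\omega_0$ has constant intensity in $(\tau_c,\tau p_{\min})$, and $\omega_1$ has constant positive intensity.

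We claim that there is $\eta>0$ such that the following has probability at least $\eta$ for all large $h$: the corner $0$ is connected inside $[0,h]^d$, through $\omega_0\cup\omega_1$, to a connected subset of $\omega_0$ of diameter at least $h/2$.

By (P2), for a large constant $k_0$, all cubes $[0,2^{-j}h]^d$ of side at least $k_0$ are good for $\omega_0$ with probability at least $1/2$. The main component of $[0,h]^d$ then meets $[0,2k_0]^d$. Independently, with positive probability, $\omega_1$ meets every cell in a grid on $[0,2k_0]^d$ with cells of Euclidean diameter at most $1/2$. This proves the claim.

Now put $h=\sqrt k$. Fix a vertex $x\in R$ and a coordinate direction, say the first. Suppose the component of $x$ in $R$ advances at least $k/8$ in this direction. Let $t_j=x^{(1)}+j(h+1)$. Let $T_j$ be the least $t\ge t_j$ such that some vertex $v_j$ with first coordinate $t$ is connected to $x$ within $R\cap\{v^{(1)}\le t\}$.

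These are stopping times for the first coordinate. Whenever $t_{j+1}\le x^{(1)}+k/8$, we have $T_j\le t_j+1$. There is then a cube of side $h$ with corner $v_j$ inside $R\cap\{T_j\le v^{(1)}\le t_{j+1}\}$. By the strong Markov property, the event in the claim occurs in this cube with conditional probability at least $\eta$.

So the probability that the component advances $k/8$ but contains no connected subset of $\omega_0$ of diameter at least $h/2$ is at most $(1-\eta)^{c\sqrt k}$. Sum over directions, and over $x$ by the Mecke formula. Outside an event of probability $Ck^de^{-c\sqrt k}$, every component of diameter at least $k/8$ contains such a subset. By (P2), all these subsets lie in a single component of $\omega_0\cap R$, of diameter at least $k/2$. Hence $R$ is good.

Finally, on $R$ the sample of fixed size $n$ has a density with respect to the Poisson sample. This density is at most $C$ if $R$ has mass at most $1/2$, and at most $C\sqrt n\le Ck^{d/2}$ otherwise. Polynomial factors in $k$ are absorbed by decreasing $c$. ∎

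**Lemma 5.** *Let $w_x\in[0,b]$ depend only on the points of $\omega$ within distance $\tilde O(1)$ of $x$. For deterministic $h\ge0$,*

$$\operatorname{Var}\langle hw\rangle\le\tilde O(b^2/n)\,\|h\|_\infty\langle h\rangle.$$

*The same holds for averages over any other cube of volume comparable to $n$.*

*Proof.* The covariance of $w_x$ and $w_{x'}$ is at most $b^2$, and vanishes unless $|x-x'|=\tilde O(1)$. ∎

The last lemma says that a large Poisson sample can absorb a few random small components without noticeable change.

**Lemma 6.** *Let $\zeta$ be a Poisson process of intensity $\mu$ on $\Omega$, and let $\xi$ be any fixed finite configuration, with responses, outside $\Omega$. Let $U$ be a measurable subset of a cube of side $\tilde O(1)$. Let $M$ be an independent Poisson process of intensity $\mu$ on $U$, conditioned to have only small components. Give $\zeta$ and $M$ pure noise responses. Then, uniformly in $\xi$ and $U$, the laws of $[\xi\cup\zeta]+[M]$ and $[\xi\cup\zeta]$ satisfy $H^2=\tilde O(n^{-9/10})$.*

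*Proof.* The *anchor* of a component is its lexicographically first point. Its *shape* is the translate with anchor $0$. Let $\sigma$ be the measure on shapes $\{0,v_2,\dots,v_k\}$ given by $\mu^k\,dv_2\cdots dv_k/(k-1)!$, summed over $k\geq 1$. For a Poisson process $\zeta$ of intensity $\mu$ on a region, the multivariate Mecke formula reads

$$\mathbb E\sum_{\text{components }v+K}g(v,K,\zeta)=\iint\mathbb E\big[g(v,K,\zeta\cup(v+K));\ \zeta\cap B(v+K)=\emptyset\big]\,dv\,\sigma(dK),\tag{13}$$

where the integral is over sets $v+K$ contained in the region.

**One component.** Let $K$ be independent of $\zeta$, and either empty or a small shape with pure noise responses. Suppose its law on shapes has $\sigma$-density $q\le1$. We compare $[\xi\cup\zeta]+K$ with $[\xi\cup\zeta]$.

Let $v$ be uniform on the concentric cube $\Omega'$ with half the side of $\Omega$. Reweight the law of $(K,v,\zeta)$ by $w_{v,K}(\zeta)$ from (12). Under the new law,

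$$[\xi\cup\zeta]+K=[\xi\cup\zeta\cup(v+K)].$$

The reweighting multiplies the law of $(K,\zeta)$ by $|\Omega'|^{-1}\int_{\Omega'}w_{v,K}\,dv$. Given $K$, this has mean $1$, and variance $\tilde O(n^{-9/10})$ by Lemma 5.

By (13), the new law of $\zeta\cup(v+K)$ has density

$$\mathbb P(K=\emptyset)+\frac1{|\Omega'|}\sum_{\substack{\text{components }v+K'\text{ of }\zeta\\ v\in\Omega'}}q(K')\,e^{\mu|B(K')|}$$

with respect to the original law of $\zeta$. A cell of Euclidean diameter less than $1$ contains at most one anchor. So the sum splits into $O(n)$ terms, each bounded by $n^{1/20}$ and determined within distance $\tilde O(1)$ of its cell. This density also has mean $1$ and variance $\tilde O(n^{-9/10})$.

Two applications of (11) give $H^2=\tilde O(n^{-9/10})$.

**Several components.** Cover $U$ by $\tilde O(1)$ disjoint cells of Euclidean diameter less than $1$. Let $K^{(j)}$ be the shape of the component of $M$ anchored in cell $j$, or the empty set if there is none.

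Given $K^{(1)},\dots,K^{(j-1)}$, the law of $K^{(j)}$ has $\sigma$-density at most $1$. To see this, apply (13) on $U$ with $v$ in cell $j$. Adding an isolated small component anchored in that cell changes neither the earlier shapes nor the event that all components are small. Dropping the emptiness condition on the right of (13) therefore bounds the density by the volume of the cell.

Now remove the $K^{(j)}$ one at a time, last to first, applying the one-component bound conditionally on the earlier ones. The triangle inequality for $H$ completes the proof. ∎

## 6 Earlier Work

The spectral test and the decomposition (4) come from Green [6] and from Green, Balakrishnan and Tibshirani [7, 8]. In [8] the test is shown to be optimal when $d\le4$; for $s>1$ this requires a smooth density and zero boundary traces. For $4<d<4s$, the bound obtained there is $n^{-2s/(2(s-1)+d)}$, and the authors suggest that such gaps may belong to the method. Theorem 1 and the remark in Section 3.1 show that this gap can be closed. Rosa and Rousseau [15] treat estimation at all Hölder orders, on graphs whose degrees grow faster than $\log n$.

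The classical testing rates are due to Ingster; see [11] for random design and [9] for the dimension-free rate $n^{-1/2}$. Bhattacharya [5] finds detection thresholds for two-sample tests that count edges in sparse geometric graphs. Percolation also appears in the detection problems of Arias-Castro and Grimmett [2] and of Abbe, Baccelli and Sankararaman [1], where the vertex locations are known.

Poincaré inequalities on supercritical clusters were proved by Barlow [4] for lattices and by Armstrong and Venkatraman [3] for homogeneous Poisson clouds. Our map $\pi$ is a version of the coarsening in [3], and the trace bound is a counting argument of Birman–Schwinger type. The slab exploration in Lemma 4 adapts a standard argument from lattice percolation [12, Chapter 7]. We know of no earlier version of Lemma 3, of the lower bound in Theorem 2, or of the transition (1).

We have not determined the rate at $\tau p_{\min}=\tau_c$, or the exact constant above the threshold.
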